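# How Good Can Active Slices Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active slices choose the directions of a sliced kernelized Stein discrepancy from the eigenvectors of score-difference matrices. They are fast, but no bound relates the signal they retain to that of an optimal slice in the worst case. We determine the best such bound, up to constants in the exponent, for a Gaussian model and strongly log-concave data. Suppose that the optimal slice has discrepancy at least $\varepsilon$ and that the dimension is at least $1/\varepsilon$. The best guarantee obtainable from equivariant tensors of order at most $L\ge2$ is then
$$\varepsilon^{\Theta(1+\log(1/\varepsilon)/L)}.$$
Active slices have $L=4$, so they cannot guarantee any fixed power of $\varepsilon$, even with exact scores. In dimensions up to $1/\varepsilon$, no method of that order improves on the exponent of one uniformly random slice by more than a constant factor. In higher dimensions, sampling a Gaussian direction from the score-difference matrix attains the optimal rate for that order.

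## 1. Introduction

The sliced kernelized Stein discrepancy (SKSD) compares a model $p$ with a data distribution $q$ along two directions (Gong et al., 2021a). One direction, $r$, projects the score, and the other, $g$, projects the input. The usefulness of the discrepancy depends on how they are chosen.

Gong et al. (2021b) made two proposals. They used random slices to obtain validity, and they introduced *active slices* to obtain power. Active slices are eigenvectors of a score-difference matrix $S$ and of sensitivity matrices $H_r$, and they perform well in experiments. Their derivation optimizes a surrogate bound, which leaves open how much of the optimal signal they keep. It also leaves open how much could be gained from better score estimates, other uses of the same matrices, or higher derivatives.

We answer these questions in the worst case. Our contributions are:

- We construct nearly Gaussian alternatives that share all equivariant tensors up to a given order, yet no slice works for more than a tiny fraction of them. The resulting lower bound survives exponentially many slices and inexact gradient refinement.
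- We give a matching selection rule for every order. This determines the minimax signal in terms of the dimension, the optimal signal and the order.
- We show that noise-free active slices can have zero signal in dimension three, whereas one sample from $\mathcal N(0,S)$ has a dimension-free guarantee.

With $\lambda=\log(1/\varepsilon)$, the best guarantees in dimension $D$ are as follows.

| Information used | $\lambda^2\le D\le1/\varepsilon$ | $D\ge1/\varepsilon$ |
|---|---|---|
| None | $\varepsilon^{\Theta(\log D)}$ | $\varepsilon^{\Theta(\log D)}$ |
| $S$ and all $H_r$ | $\varepsilon^{\Theta(\log D)}$ | $\varepsilon^{\Theta(\lambda)}$ |
| Tensors of order at most $L$, for $L\ge2$ | $\varepsilon^{\Theta(1+\min\{\log D,\lambda/L\})}$ | $\varepsilon^{\Theta(1+\lambda/L)}$ |

**Road map.** Section 2 defines the selection problem and Section 3 states its minimax rate. Section 4 gives the lower bound, and Sections 5 and 6 give matching rules. Section 7 discusses earlier work. All proofs are in the appendices.

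## 2. Background

### 2.1 Sliced discrepancies and active slices

Throughout, $p=\mathcal N(0,I_D)$. For a density $q$, write
$$\rho=q/p,\qquad f=\nabla\log p-\nabla\log q=-\nabla\rho/\rho,\qquad f_r=r\cdot f.$$
Fix the RBF kernel $\kappa(y,y')=e^{-(y-y')^2/(2\ell^2)}$. For unit vectors $r,g$, the kernelized and unkernelized sliced discrepancies are
$$\mathrm{SK}_{r,g}(q)=\mathbb E_{x,x'\sim q}\big[f_r(x)\,\kappa(g\cdot x,g\cdot x')\,f_r(x')\big],\qquad 
\mathrm{SSD}_{r,g}(q)=\mathbb E_q\big[\mathbb E_q[f_r\mid g\cdot x]^2\big].$$
These are the forms derived in Appendix E of Gong et al. (2021b). Conditioning on the projections shows that $\mathrm{SK}_{r,g}\le\mathrm{SSD}_{r,g}$, and the same holds for every kernel bounded by one.

The active slice algorithm uses
$$S=\mathbb E_q[ff^T],\qquad H_r=\mathbb E_q[\nabla f_r\nabla f_r^T].$$
It takes eigenvectors of $S$ as directions $r$ and pairs each with the top eigenvector of $H_r$. It also allows added noise and gradient refinement.

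Let $\mathcal Q_D$ be the class of smooth densities satisfying, everywhere,
$$\tfrac12\le\rho\le\tfrac32,\qquad |f|\le1,\qquad \|\nabla f\|_{\rm op}\le\tfrac12.$$
Then $\frac12I\preceq-\nabla^2\log q\preceq\frac32I$. The log-concavity and conditional Poincaré assumptions behind active slices therefore hold, with Poincaré constant at most $2$. Gong et al. also assume that each score is bounded. We bound only the difference, which admits the Gaussian model of their benchmarks. Finally, put
$$\mathcal Q_D(\varepsilon)=\{q\in\mathcal Q_D:\ \max_{r,g}\mathrm{SK}_{r,g}(q)\ge\varepsilon\}.$$

**Conventions.** The positive constants $c,C,\varepsilon_0$ depend only on $\ell$, and $c,C$ may change from line to line. We always assume $0<\varepsilon\le\varepsilon_0$ and write $\lambda=\log(1/\varepsilon)$.

### 2.2 Selection rules

**Definition (Rule of order $L$).** A *summary of order $L$* is any family of maps $T:\mathcal Q_D\to(\mathbb R^D)^{\otimes j}$, each with its own $j\le L$, such that
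$$T(U_\#q)=U^{\otimes j}T(q)$$
for every diagonal matrix $U$ with entries $\pm1$. Here $U_\#q$ is the law of $Ux$ for $x\sim q$. A *rule of order $L$* sees the exact values of such a summary and returns a random pair $(r,g)$. It may know $D,\varepsilon,\ell$ and may use unlimited computation.

Random slices have order $0$. Population active slices have order $4$, with or without noise, because $\mathbb E_q[\nabla f\otimes\nabla f]$ determines every $H_r$. The order is still $4$ if $f$ is replaced by the kernel-smoothed score difference of Gong et al. (2021b), with any radial kernel and any bandwidth, including the population median heuristic. Moments, cumulants and higher-derivative sensitivity tensors are also summaries.

The best guarantee available at order $L$ is
$$V_L(D,\varepsilon)=\sup_{\text{rules of order }L}\ \inf_{q\in\mathcal Q_D(\varepsilon)}\mathbb E\,\mathrm{SK}_{r,g}(q).$$

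## 3. How much signal can a rule keep?

**Theorem 1 (Minimax signal).** *For all $D\ge1$ and $L\ge0$,*
$$\varepsilon^{C\alpha}\le V_L(D,\varepsilon)\le\varepsilon^{c\alpha},\qquad
\alpha=\begin{cases}1+\log(1+D/\lambda),&L\le1,\\[2pt] 1+\min\{\log(1+D/\lambda),\ \lambda/L\},&L\ge2.\end{cases}$$

There are two thresholds. A dimension-free guarantee first becomes possible at order $2$. A guarantee that is both dimension-free and polynomial in $\varepsilon$ first becomes possible at order $\Theta(\log(1/\varepsilon))$. Moreover, when $D\le1/\varepsilon$, the exponents for $L=4$ and $L=0$ agree up to a constant factor.

## 4. Hiding good slices from a summary

### 4.1 Alternatives built from a code

A single non-Gaussian direction is easy for exact active slices, since $S$ then has rank one. We instead perturb $p$ along all words in a coset of a binary linear code. The code is small enough that each word carries a detectable signal. Its coordinates are $L$-wise independent, so tensors of order $L$ cannot reveal which coset was used.

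**Theorem 2 (Indistinguishable alternatives).** *Suppose $D\ge200\lambda$ and $L\le\lambda/200$. Set*
$$N=\begin{cases}D,&L\le1,\\ \min\{D,\lfloor\lambda e^{\lambda/(20L)}\rfloor\},&L\ge2,\end{cases}
\qquad\delta=(\lambda/N)^{c\lambda}.$$
*There is a family $(q_\sigma)_{\sigma\in\{\pm1\}^N}$ in $\mathcal Q_D(\varepsilon)$ on which every summary of order $L$ is constant. For uniform $\sigma$ and any fixed unit vectors $r,g$:*

1. *$\mathbb E\,\mathrm{SSD}_{r,g}(q_\sigma)\le\delta$.*
2. *$\Pr[\mathrm{SSD}_{r,g}(q_\sigma)>\delta]\le e^{-\sqrt{\lambda N}/4}$.*
3. *The $\chi^2$-divergence of the law of $(r\cdot x,g\cdot x)$ under $q_\sigma$ from its law under $p$ has expectation at most $\delta$.*

The first two bounds concern SSD. Retuning the kernel after choosing the slice therefore cannot recover the signal.

### 4.2 Do more slices or refinement help?

**Corollary 3 (Many slices, refinement and testing).** *In the setting of Theorem 2, let $m=e^{\sqrt{\lambda N}/8}$.*

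*(a) Allow a rule of order $L$ to return many slices. Also allow it to query $\mathrm{SK}_{r,g}$ and its gradient at adaptively chosen unit pairs, with adversarial error at most $C\sqrt\delta$. Suppose that queries and outputs number at most $m$ in total. Then, for some $q\in\mathcal Q_D(\varepsilon)$ and some admissible answers, all outputs have $\mathrm{SSD}_{r,g}\le\delta$ with probability at least $1-1/m$.*

*(b) Let a rule of order $L$ select one pair. Apply a test that has level $a$ for each fixed pair to $n$ fresh samples of $(r\cdot x,g\cdot x)$. For some $q\in\mathcal Q_D(\varepsilon)$, its power is at most $a+\sqrt{n\delta/2}$.*

For $L=4$ and $D\ge1/\varepsilon$, even $\exp(\varepsilon^{-1/160})$ slices can all have signal below $e^{-c\log^2(1/\varepsilon)}$. The SKSD statistic for a Gaussian model depends on each sample only through $(r\cdot x,g\cdot x)$. By part (b), a test along the selected pair needs $e^{c\log^2(1/\varepsilon)}$ samples in the worst case.

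## 5. A matching rule at every order

Define a smoothed density ratio and its sensitivity tensors by
$$\tilde\rho(x)=\mathbb E_{z\sim p}\,\rho\Big(\frac{x+z}{\sqrt2}\Big),\qquad M_j=\frac1{j!}\,\mathbb E_p[\nabla^j\tilde\rho\otimes\nabla^j\tilde\rho].$$
The tensor $M_j$ is an equivariant tensor of order $2j$.

**Theorem 4 (Achievable signal).** *The following hold for every $q\in\mathcal Q_D(\varepsilon)$.*

*(a) If $r=g$ is uniform on the sphere, then $\mathbb E\,\mathrm{SK}_{g,g}\ge\varepsilon^{C(1+\log(1+D/\lambda))}$.*

*(b) For $L\ge2$, a rule that sees only $M_1,\dots,M_{\lfloor L/2\rfloor}$ achieves $\mathbb E\,\mathrm{SK}_{g,g}\ge\varepsilon^{C(1+\lambda/L)}$.*

The idea for (b) is that a signal of size $\varepsilon$ must appear in a Hermite tensor of degree $O(\lambda)$. We split that tensor's arguments into $O(1+\lambda/L)$ blocks and sample one direction per block, losing a power of $\varepsilon$ each time. The obstacle is that eigenvectors of $M_j$ are general tensors, whereas a slice must come from rank-one tensors. Lemma 9 converts between the two while keeping norms bounded.

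## 6. Practical algorithm

Taking eigenvectors can lose far more than Theorem 1 requires. Gong et al. (2021b, Appendix H.1) report that their method works in practice without the added noise. That version can miss an alternative entirely, even when no eigenvalues are tied.

**Proposition 5 (Blind active slices).** *Let $D=3$ and $\rho(x)=1+a\sin x_1\sin2x_2\sin3x_3$. For all sufficiently small $a>0$, we have $q\in\mathcal Q_3$, and the noise-free active slices are uniquely determined up to sign. All three have $\mathrm{SSD}_{r,g}=0$.*

Sampling from $S$ avoids this failure.

> **Algorithm 1 (Sampled active slice).** Draw $z\sim\mathcal N(0,S)$ and return $r=g=z/|z|$.

**Theorem 6 (Guarantee for sampled slices).** *For $q\in\mathcal Q_D(\varepsilon)$ and $0<\zeta<1$, Algorithm 1 satisfies $\mathrm{SK}_{g,g}\ge(\varepsilon\zeta)^{C\lambda}$ with probability at least $1-\zeta$.*

For $D\ge1/\varepsilon$, this matches the lower bound for all rules of order $4$, up to the constant in the exponent. The algorithm needs no $H_r$, no eigendecomposition and no knowledge of $\varepsilon$. Its empirical version is $z=n^{-1/2}\sum_i\xi_if(x_i)$ with independent standard normal $\xi_i$. This costs $O(nD)$ once the score differences are available. The guarantee above is for the population version.

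## 7. Related Work

**Active subspaces.** Gong et al. (2021b) build on Poincaré bounds for gradient-based dimension reduction, such as those of Zahm et al. (2020). Constantine et al. (2016) give an example in which the leading sensitivity eigenvector follows an oscillation and misses the better ridge direction. Proposition 5 is in that spirit. Theorem 2 goes further by limiting every use of every summary of a given order.

Diakonikolas et al. (2023) use gradients of a Gaussian-smoothed function to obtain dimension-free subspaces for agnostic learning. Our $M_1$ is a matrix of their type, and the idea that it supports a dimension-free guarantee comes from that line of work. We add the optimal rate and its dependence on the order.

**Hidden directions.** Moment matching, the correlation estimate in Appendix B and the argument for adaptive queries are standard in statistical-query lower bounds (Diakonikolas et al., 2017, 2024). Those bounds do not cover exact $S$ or $H_r$, which are nonlinear in $q$ and reveal the direction in a smooth single-direction instance.

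It is also known that symmetry can make low-order tensors uninformative. See Tyler et al. (2009) for scatter matrices and Xiao et al. (2026) for cumulants of equally spaced directions. To obtain a sharp rate in high dimension, we use the small $L$-wise independent spaces familiar from derandomization (Alon et al., 1986).

**Restricted projections and rounding.** Cholaquidis (2026) proves sharp Wasserstein stability for a prescribed set of directions in fixed dimension, also by viewing projected moments as homogeneous polynomials. Our directions depend on the distribution, and our constants do not depend on the dimension. Lemma 9 is related to the optimal designs of Kiefer and Wolfowitz (1960), with an additional norm constraint. Rounding a multilinear form by a random combination of its arguments is standard in polynomial optimization (e.g. Bhattiprolu et al., 2017).

## 8. Conclusion

We have determined how much signal can be guaranteed by choosing slices from equivariant tensors. At the order used by active slices, the dimension-free optimum is $e^{-\Theta(\log^2(1/\varepsilon))}$. Exact scores do not improve it, and sampling from $S$ attains it.

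The results concern population summaries, a Gaussian model and a fixed RBF bandwidth. They do not exclude methods that break symmetry using individual score evaluations. We have not matched the constants in the exponent, and we make no efficiency claim for the rule in Theorem 4(b).

## Appendix A. Hermite tensors and SKSD

For tensors, $\|\cdot\|$ is the Euclidean norm and $A(\Delta,\cdot)$ is contraction with $\Delta$. Inside a contraction, $v^j$ means $v^{\otimes j}$. We use the theorem of Banach (1938): for a symmetric tensor $A$ of order $k$ on a Euclidean space,
$$\max_{|u_1|=\dots=|u_k|=1}|A(u_1,\dots,u_k)|=\max_{|v|=1}|A(v^k)|.$$

Let $h_j$ be the orthonormal Hermite polynomials for $Z\sim\mathcal N(0,1)$. They satisfy
$$h_j'=\sqrt j\,h_{j-1},\qquad |h_j(0)|\le1,\qquad \mathbb E[h_j(Z)e^{itZ}]=\frac{(it)^je^{-t^2/2}}{\sqrt{j!}}.$$
For unit vectors $v,g$, they also satisfy
$$\mathbb E_p[h_j(v\cdot x)\mid g\cdot x]=(v\cdot g)^jh_j(g\cdot x).\tag{1}$$

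Let $A_k$ be the symmetric Hermite tensors of $\rho$, so that $A_k(v^k)=\mathbb E_qh_k(v\cdot x)$ for unit $v$. Parseval's identity gives $\sum_{k\ge1}\|A_k\|^2=\operatorname{Var}_p\rho\le1$. By Gaussian integration by parts, the $j$th Hermite tensor of $\partial_r\rho$ is $\sqrt{j+1}\,A_{j+1}(r,\cdot)$. Hence
$$\mathbb E_p(\partial_r\rho)^2=\sum_{k\ge1}k\|A_k(r,\cdot)\|^2,\tag{2}$$
$$\mathbb E_p[\partial_r\rho\mid g\cdot x]=\sum_{j\ge0}a_jh_j(g\cdot x),\qquad a_j=\sqrt{j+1}\,A_{j+1}(r,g^j).\tag{3}$$
For $q\in\mathcal Q_D$ we have $|\nabla\rho|\le2$, so $|a_j|\le2$.

**Lemma 7 (Signal and Hermite tensors).** *There is an integer $K$, depending only on $\varepsilon$ and $\ell$, with $c\lambda\le K\le C\lambda$, such that:*

*(a) If $q\in\mathcal Q_D(\varepsilon)$, then $\max_{|v|=1}|A_k(v^k)|\ge\varepsilon$ for some $1\le k\le K$.*

*(b) If $q\in\mathcal Q_D$, then $\mathrm{SK}_{g,g}\ge C^{-k}A_k(g^k)^4$ for all $k\ge1$ and all unit $g$.*

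*Proof.* The Fourier representation of the kernel gives
$$\mathrm{SK}_{r,g}=\mathbb E_{t\sim\mathcal N(0,\ell^{-2})}|F(t)|^2,\qquad F(t)=\mathbb E_q[f_re^{itg\cdot x}]=-\mathbb E_p[\partial_r\rho\,e^{itg\cdot x}].\tag{4}$$
Put $\beta=(2+\ell^2)^{-1/2}$ and $\theta=\sqrt2\beta<1$. Substituting (3) yields
$$\mathrm{SK}_{r,g}=\ell\beta\,\|\Psi\|_2^2,\qquad\Psi(z)=\sum_{j\ge0}a_j\frac{(i\beta z)^j}{\sqrt{j!}},$$
where the norm is that of $L^2(\mathcal N(0,1))$. Since $\mathbb EZ^{2j}\le2^jj!$, the $j$th term of $\Psi$ has norm at most $|a_j|\theta^j$.

(a) Take $K=\lceil\lambda/\log(1/\theta)\rceil$. If the conclusion fails, Banach's theorem gives, for every pair $r,g$,
$$\|\Psi\|_2\le\varepsilon\sum_{j<K}\sqrt{j+1}\,\theta^j+\frac{2\theta^K}{1-\theta}\le C\varepsilon.$$
Then $\max\mathrm{SK}\le C\varepsilon^2<\varepsilon$, a contradiction.

(b) For $n\ge j$, let $\Psi_n$ be the truncation of $\Psi$ at degree $n$. Then $\|\Psi_n\|_2\le\|\Psi\|_2+C\theta^n$. Expand $\Psi_n$ in $h_0,\dots,h_n$ and differentiate $j$ times at zero. Cauchy–Schwarz gives
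$$\beta^j|a_j|=\frac{|\Psi_n^{(j)}(0)|}{\sqrt{j!}}\le\|\Psi_n\|_2\Big(\sum_{l=j}^n\binom lj\Big)^{1/2}=\|\Psi_n\|_2\binom{n+1}{j+1}^{1/2}.$$
The binomial theorem gives $\binom{n+1}{j+1}\le(1-\theta)^{-j-1}\theta^{-n}$. Therefore
$$|a_j|\le C^{j+1}\big(\theta^{-n/2}\|\Psi\|_2+\theta^{n/2}\big).$$
After enlarging $C$, this also holds for $0\le n<j$, because $|a_j|\le2$.

If $\Psi=0$, all $a_j$ vanish. Otherwise, take the least $n\ge0$ with $\theta^n\le\|\Psi\|_2$. Since $\|\Psi\|_2\le C$, we also have $\theta^n\ge c\|\Psi\|_2$. It follows that $|a_j|\le C^{j+1}\|\Psi\|_2^{1/2}$. Now set $r=g$ and $j=k-1$. ∎

## Appendix B. Theory related to the lower bound

### B.1 Proof of Theorem 2

The hypotheses imply $N\ge200\lambda$. Let $\{\pm1\}^N$ act on $\mathbb R^D$ by changing the signs of the first $N$ coordinates. For $I\subseteq\{1,\dots,N\}$, write $\chi_I(\sigma)=\prod_{i\in I}\sigma_i$.

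**The code.** We claim that some subgroup $\Gamma\le\{\pm1\}^N$ satisfies
$$|\Gamma|\le e^{\lambda/8},\qquad\chi_I\not\equiv1\text{ on }\Gamma\ \text{ whenever }1\le|I|\le L.\tag{5}$$
For $L\le1$, take $\Gamma=\{\pm\mathbf1\}$.

For $L\ge2$, the number $J$ of such sets $I$ is at most $(eN/L)^L$. Choose an integer $t$ with $J<2^t\le2J$, and generate $\Gamma$ by $t$ independent uniform sign vectors. Each $\chi_I$ is trivial on $\Gamma$ with probability $2^{-t}$. By a union bound, some choice makes all of them nontrivial. With $u=\lambda/L\ge200$,
$$\log|\Gamma|\le\log2+L\log(eN/L)\le\log2+\lambda\Big(\frac{\log(eu)}u+\frac1{20}\Big)\le\frac\lambda8.$$
This proves (5).

**The profile.** Let $k\ge2$ be an even integer, chosen below. Consider the Hermite function
$$\psi_k(y)=(2^kk!\sqrt\pi)^{-1/2}(-1)^ke^{y^2/2}\frac{d^k}{dy^k}e^{-y^2}.$$
All Hermite functions satisfy $|\psi_j|\le\pi^{-1/4}<1$ (Indritz, 1961), and
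$$\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}.$$
Thus $|\psi_k'|\le2k$ and $|\psi_k''|\le4k$. The function $w=\psi_k/(20k)$ therefore satisfies
$$|w|\le\tfrac1{40},\qquad|w'|\le\tfrac1{10},\qquad|w''|\le\tfrac15.$$
Integrating by parts $k$ times gives
$$\mathbb E[w(Z)h_j(Z)]=0\quad(j<k),\qquad \mathbb E[w(Z)h_k(Z)]=\frac{\pi^{-1/4}2^{-(k+1)/2}}{20k}\ge C^{-k}.\tag{6}$$

**The alternatives.** Put $v_\tau=N^{-1/2}(\tau,0)\in\mathbb R^D$, and define
$$q_\sigma=p\rho_\sigma,\qquad\rho_\sigma(x)=1+\frac1{|\Gamma|}\sum_{\tau\in\sigma\Gamma}w(v_\tau\cdot x).$$
This is a density by (6). The bounds on $w$, together with $\nabla f=-\nabla^2\rho/\rho+ff^T$, show that $q_\sigma\in\mathcal Q_D$.

**Each alternative has a good slice.** By (1),
$$A_k(g^k)=\mathbb E[w(Z)h_k(Z)]\cdot\frac1{|\Gamma|}\sum_{\tau\in\sigma\Gamma}(v_\tau\cdot g)^k.$$
All summands are nonnegative because $k$ is even. At $g=v_\sigma$, one of them equals $1$. Lemma 7(b) now gives $\mathrm{SK}_{g,g}\ge C_1^{-k}|\Gamma|^{-4}$ for a constant $C_1\ge e$.

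Choose $k$ to be the largest even integer not exceeding $\lambda/(2\log C_1)$. By (5), $q_\sigma\in\mathcal Q_D(\varepsilon)$. For small $\varepsilon_0$, we also have $k\le\lambda$ and $(k-1)/2\ge c\lambda$. We use this $c$ in the definition of $\delta$, so that
$$(\lambda/N)^{(k-1)/2}\le\delta.\tag{7}$$

**All summaries agree.** The density $q_{\mathbf1}$ is $\Gamma$-invariant, so each tensor $T(q_{\mathbf1})$ in a summary is $\Gamma$-invariant. A sign change $\sigma$ multiplies each entry of this tensor by some $\chi_I(\sigma)$ with $|I|\le L$. By (5), the entry vanishes unless $I$ is empty. The tensor is therefore invariant under all of $\{\pm1\}^N$. Since $q_\sigma=\sigma_\#q_{\mathbf1}$, equivariance gives $T(q_\sigma)=T(q_{\mathbf1})$.

**A fixed slice is weak.** By (6), the Hermite expansion of $w'$ starts at degree $k-1$. Equation (1) gives
$$\big\|\mathbb E_p[w'(v\cdot x)\mid g\cdot x]\big\|_2\le|v\cdot g|^{k-1}\|w'\|_2.$$
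Using Jensen's inequality, $\rho_\sigma\ge1/2$ and $|w'|\le1/10$, we obtain
$$\mathrm{SSD}_{r,g}(q_\sigma)=\mathbb E_p\frac{\mathbb E_p[\partial_r\rho_\sigma\mid g\cdot x]^2}{\mathbb E_p[\rho_\sigma\mid g\cdot x]}\le\frac1{|\Gamma|}\sum_{\tau\in\sigma\Gamma}(v_\tau\cdot g)^{2(k-1)}.\tag{8}$$
For uniform $\sigma$ and fixed $\gamma\in\Gamma$, the vector $\tau=\sigma\gamma$ is uniform. Khintchine's inequality gives
$$\mathbb E(v_\tau\cdot g)^{2j}\le(2j-1)!!\,N^{-j}\le(j/N)^j.\tag{9}$$
Equations (7)–(9) prove claim 1.

Hoeffding's inequality and a union bound give
$$\Pr\Big[\max_{\tau\in\sigma\Gamma}(v_\tau\cdot g)^2>\sqrt{\lambda/N}\Big]\le2e^{\lambda/8}e^{-\sqrt{\lambda N}/2}\le e^{-\sqrt{\lambda N}/4}.$$
Together with (7) and (8), this proves claim 2.

For claim 3, let $\Pi$ project onto $\operatorname{span}(r,g)$. The divergence in question is $\|\mathbb E_p[\rho_\sigma-1\mid\Pi x]\|_2^2$. The conditional law of $v\cdot x$ given $\Pi x$ depends only on $(\Pi v)\cdot x$. By (1), (6) and Jensen's inequality, the divergence is at most
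$$\frac1{|\Gamma|}\sum_{\tau\in\sigma\Gamma}|\Pi v_\tau|^{2k}.$$
Apply (9) to an orthonormal basis of the range of $\Pi$, which has at most two elements. The expectation is at most $(2k/N)^k\le(\lambda/N)^{k/2}\le\delta$. ∎

### B.2 Proof of Corollary 3

(a) In (4), a unit directional derivative of $F(t)$ has modulus at most $1$ in $r$ and at most $3|t|/2$ in $g$. Cauchy–Schwarz gives $|\nabla\mathrm{SK}_{r,g}|\le C\sqrt{\mathrm{SK}_{r,g}}$. Hence zero is an admissible answer, for both the value and the gradient, whenever $\mathrm{SSD}_{r,g}\le\delta$. Let the oracle answer zero in that case and exactly otherwise.

Fix the rule's randomness, and run it on the common summary with all answers zero. This produces at most $m$ queried or returned pairs, none of which depends on $\sigma$. By claim 2, all of them have $\mathrm{SSD}\le\delta$ except with probability $m\cdot m^{-2}$. When they do, the actual run coincides with this run. Averaging over the rule's randomness and then fixing a suitable $\sigma$ proves (a).

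(b) The selected pair is independent of $\sigma$. Apply claim 3, the bound $\mathrm{KL}\le\chi^2$, Pinsker's inequality and Jensen's inequality. The two $n$-sample laws have expected total variation distance at most $\sqrt{n\delta/2}$. This bounds the power averaged over $\sigma$, and hence the power for some $\sigma$. ∎

## Appendix C. Theory related to the upper bound

### C.1 Two lemmas

**Lemma 8 (Polynomials on a sphere).** *If $Q$ is a homogeneous polynomial of degree $k$ on $\mathbb R^d$ and $g$ is uniform on the unit sphere, then*
$$\mathbb E\,Q(g)^2\ge\binom{d+k}k^{-1}\max_{|v|=1}Q(v)^2.$$

*Proof.* This is the standard reproducing-kernel bound. The restrictions of these polynomials form a rotation-invariant space of dimension $n\le\binom{d+k}k$. For an orthonormal basis $(Y_i)$, the function $\sum_iY_i(v)^2$ is rotation invariant and has mean $n$, so it equals $n$. Cauchy–Schwarz gives $Q(v)^2\le n\,\mathbb EQ(g)^2$. ∎

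**Lemma 9 (Sampling with bounded reconstruction).** *Let $Y$ be a nonempty compact set of unit vectors in a Euclidean space. Let $P$ be an orthogonal projection of rank at most $n$, where $n\ge1$. There is a probability measure $\pi$ on $Y$ with the following property. For every $y\in Y$, some $\phi\in L^2(\pi)$ and $B=\int\phi(z)z\,d\pi(z)$ satisfy*
$$PB=Py,\qquad\|B\|\le2,\qquad\int\phi^2d\pi\le3n.$$

*Proof.* Put $W=\operatorname{span}(PY)$. If $W=0$, take $\phi=0$. Otherwise, call a probability measure $\mu$ on $Y$ *nondegenerate* if $\Sigma_\mu=\int(Pz)(Pz)^Td\mu$ is invertible on $W$. Such measures exist. For each one, define
$$\phi_{\mu,y}(z)=\langle Pz,\Sigma_\mu^{-1}Py\rangle,\qquad B_{\mu,y}=\int\phi_{\mu,y}(z)z\,d\mu(z),$$
$$R_\mu(y)=\|B_{\mu,y}\|^2+\frac1n\int\phi_{\mu,y}^2\,d\mu.$$
Then $PB_{\mu,y}=Py$, and $R_\mu$ is continuous and nonnegative.

The function $\phi_{\mu,y}(z)$ is the kernel of the orthogonal projection in $L^2(\mu)$ onto the linear functions of $Pz$. Applying this projection to each coordinate of $z$ gives $\int\|B_{\mu,y}\|^2d\mu(y)\le1$. The squared Hilbert–Schmidt norm of the projection is $\dim W\le n$. Hence
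$$\int R_\mu\,d\mu\le2.\tag{10}$$

We claim that some finite convex combination $\sum_it_iR_{\mu_i}$ is below $3$ everywhere on $Y$. If not, Hahn–Banach separates the convex hull of the $R_\mu$ from the open convex set $\{h\in C(Y):\max h<3\}$. The latter set is stable under subtracting nonnegative functions, so the separating functional is positive. After normalization, it is a probability measure $\nu$ with $\int R_\mu\,d\nu\ge3$ for every nondegenerate $\mu$. Take $\mu=\frac34\nu+\frac14\mu_0$ with $\mu_0$ nondegenerate. Then $\int R_\mu\,d\mu\ge9/4$, contradicting (10).

Set $\pi=\sum_it_i\mu_i$. Draw an index $i$ with probability $t_i$, then draw $z\sim\mu_i$, and put $\phi(z)=\mathbb E[\phi_{\mu_i,y}(z)\mid z]$. Then $B=\sum_it_iB_{\mu_i,y}$, so $PB=Py$. Jensen's inequality gives $\|B\|^2+n^{-1}\int\phi^2d\pi<3$. ∎

### C.2 Proof of Theorem 4

(a) Take $k$ from Lemma 7(a). Lemma 7(b), Jensen's inequality and Lemma 8 give
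$$\mathbb E\,\mathrm{SK}_{g,g}\ge C^{-K}\big(\mathbb EA_k(g^k)^2\big)^2\ge C^{-K}\varepsilon^4\binom{D+K}K^{-2}.$$
The claim follows from $\log\binom{D+K}K\le K(1+\log(1+D/K))$ and $c\lambda\le K\le C\lambda$.

(b) Smoothing multiplies $A_k$ by $2^{-k/2}$. Viewing $M_j$ as a positive semidefinite operator on $(\mathbb R^D)^{\otimes j}$, Parseval's identity gives
$$\langle\Delta,M_j\Delta\rangle=\sum_{k\ge j}2^{-k}\binom kj\|A_k(\Delta,\cdot)\|^2.$$
Consequently, for $k\ge j\ge1$,
$$\operatorname{tr}M_j\le1,\qquad\|A_k(\Delta,\cdot)\|^2\le2^k\langle\Delta,M_j\Delta\rangle.\tag{11}$$

**The rule.** Put $b=\lfloor L/2\rfloor$ and $\eta=(\varepsilon3^{-K}/6)^2$. For $1\le j\le b$, let $P_j$ project onto the eigenspaces of $M_j$ with eigenvalue above $\eta$. Its rank is at most $1/\eta$. Apply Lemma 9 to $P_j$ and $Y=\{u^{\otimes j}:|u|=1\}$, with $n=1/\eta$, to obtain a measure $\pi_j$. These measures depend on $q$ only through the summary. Then proceed as follows.

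1. Draw $k$ uniformly from $\{1,\dots,K\}$. Write $k=j_1+\dots+j_s$, where $s=\lceil k/b\rceil$ and $1\le j_i\le b$.
2. Draw independent unit vectors $u_i$ with $u_i^{\otimes j_i}\sim\pi_{j_i}$.
3. Return $r=g$, uniform on the unit sphere of $\operatorname{span}(u_1,\dots,u_s)$.

**Analysis.** With probability at least $1/K$, step 1 selects a degree satisfying Lemma 7(a). Fix such a degree, write $A=A_k$, and choose a unit vector $v$ with $|A(v^k)|\ge\varepsilon$.

Let $\phi_i,B_i$ be given by Lemma 9 for $y_i=v^{\otimes j_i}$. The difference $\Delta_i=B_i-y_i$ satisfies $P_{j_i}\Delta_i=0$ and $\|\Delta_i\|\le3$. By (11),
$$\|A(\Delta_i,\cdot)\|\le3\cdot2^{k/2}\sqrt\eta.$$
Replace the $y_i$ by the $B_i$ one at a time. Since $A$ is symmetric and $\|B_i\|\le2$,
$$|A(B_1,\dots,B_s)-A(v^k)|\le3\cdot2^{k/2}\sqrt\eta\sum_{i=1}^s2^{i-1}\le3\cdot3^K\sqrt\eta=\varepsilon/2.$$
By independence,
$$A(B_1,\dots,B_s)=\mathbb E\Big[A(u_1^{j_1},\dots,u_s^{j_s})\prod_{i=1}^s\phi_i(u_i^{\otimes j_i})\Big].$$
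Each $\phi_i$ has second moment at most $3/\eta$, so Cauchy–Schwarz gives
$$\mathbb E\,A(u_1^{j_1},\dots,u_s^{j_s})^2\ge\frac{\varepsilon^2}4\Big(\frac\eta3\Big)^s.$$
Now apply Banach's theorem and Lemma 8 inside $\operatorname{span}(u_1,\dots,u_s)$. This space has dimension at most $k$, and $\binom{2k}k\le4^k$. Therefore
$$\mathbb E\,A(g^k)^2\ge4^{-k-1}\varepsilon^2(\eta/3)^s.$$
Lemma 7(b) and Jensen's inequality yield
$$\mathbb E\,\mathrm{SK}_{g,g}\ge K^{-1}C^{-K}\varepsilon^4(\eta/3)^{2\lceil K/b\rceil}.$$
Finally, $\eta/3\ge\varepsilon^C$ and $\lceil K/b\rceil\le C(1+\lambda/L)$. ∎

### C.3 Proof of Theorem 1

Theorem 4 gives $V_L\ge\varepsilon^{C\alpha}$. When $L\ge2$, use whichever of its two rules has the better guarantee.

For the converse, first suppose that the hypotheses of Theorem 2 hold. A rule's output has the same law for every $q_\sigma$, so claim 1 gives $V_L\le\delta$. The definition of $N$ and the bound $N\ge200\lambda$ imply $\log(N/\lambda)\ge c\alpha$. Hence $V_L\le\varepsilon^{c\alpha}$.

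In all remaining cases $\alpha\le C$, so it suffices to show $V_L\le\varepsilon$. The ratio $\rho=1+a\sin x_1$ defines a member of $\mathcal Q_D$ for $0<a\le1/10$. By (4), its optimal signal is $c_\ell a^2$, where $c_\ell>0$ is bounded below uniformly in $D$ by taking $r=g=e_1$. For $\varepsilon\le\varepsilon_0$, we can therefore choose $a$ so that the optimal signal is exactly $\varepsilon$. No rule obtains more on this alternative. ∎

## Appendix D. Theory related to the practical algorithm

### D.1 Proof of Proposition 5

Write $u=\sin x_1\sin2x_2\sin3x_3$. This function has mean zero under $p$ and bounded derivatives, so $q\in\mathcal Q_3$ for small $a$. The density is invariant under changing the signs of any two coordinates. Hence $S$ and every $H_{e_i}$ are diagonal.

Put
$$t_i=i^2\,\frac{\mathbb E\cos^2(iZ)}{\mathbb E\sin^2(iZ)}=i^2\coth(i^2),\qquad i=1,2,3.$$
Then $1<t_1<2$, $4<t_2<5$ and $9<t_3<10$. As $a\to0$, the functions $f/a$ and $\nabla f/a$ converge uniformly to $-\nabla u$ and $-\nabla^2u$. Thus
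$$\frac{S_{ii}}{a^2\mathbb E_pu^2}\to t_i,\qquad\frac{(H_{e_i})_{jj}}{a^2\mathbb E_pu^2}\to\begin{cases}i^4,&j=i,\\ t_it_j,&j\ne i.\end{cases}$$
For small $a$, the matrix $S$ has distinct eigenvalues, and the third diagonal entry of each $H_{e_i}$ is strictly the largest. The active slices are therefore $(e_i,e_3)$ for $i=1,2,3$.

Each $\partial_i\rho$ contains a factor $\sin x_1$ or $\sin2x_2$, which has mean zero under $p$. Hence $\mathbb E_p[\partial_i\rho\mid x_3]=0$, and all three discrepancies vanish. ∎

### D.2 Proof of Theorem 6

Take $A=A_k$ from Lemma 7(a). Let $v$ maximize $|A(v^k)|$ on the sphere, and put $a=A(v^k)$, so that $|a|\ge\varepsilon$. The Lagrange condition is $A(u,v^{k-1})=a\,(u\cdot v)$ for all $u$. By (2),
$$u^TSu=\mathbb E_p\frac{(\partial_u\rho)^2}\rho\ge\tfrac23\|A(u,\cdot)\|^2\ge\tfrac23\varepsilon^2(u\cdot v)^2.$$
Thus $S\succeq(\varepsilon/2)^2vv^T$. We may therefore write $z=z'+(\varepsilon/2)\xi v$, where $\xi$ is standard normal and independent of $z'$.

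Given $z'$, factor the resulting polynomial in $\xi$ over $\mathbb C$:
$$A(z^k)=a(\varepsilon/2)^k\prod_{i=1}^k(\xi-\xi_i).$$
For each root, $\Pr(|\xi-\xi_i|<t\mid z')\le t$. With probability at least $1-\zeta/2$, all $k$ factors therefore have modulus at least $\zeta/(2K)$.

Also $\mathbb E|z|^2=\operatorname{tr}S\le1$, so $|z|\le2/\zeta$ with probability at least $1-\zeta/2$. When both events occur,
$$|A(g^k)|\ge\varepsilon\Big(\frac{\varepsilon\zeta^2}{8K}\Big)^K.$$
Lemma 7(b) and $K\le C\lambda$ complete the proof. ∎
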